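# Exact Constant-Regret Rates at the Misspecification Threshold in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$-dimensional linear contextual bandits with misspecification level $\zeta$ and minimal sub-optimality gap $\Delta$. Zhang, He, Fan and Gu (2023) obtained horizon-independent regret $\tilde O(d^2\log(1/\delta)/\Delta)$, with probability $1-\delta$, when $\kappa=\zeta\sqrt d/\Delta$ is below an inverse logarithm. We show that this rate can be extended to every $\kappa<8^{1/4}\approx1.68$, and that no algorithm attains it at $\kappa=2$. More precisely, we determine the minimax rate up to logarithmic factors on three intervals, along dimensions that are powers of four. It is $(d^2+d\log(1/\delta))/\Delta$ for $\kappa<1$, it is $d^2\log(1/\delta)/\Delta$ for $1\le\kappa<8^{1/4}$, and it is $d^3\log(1/\delta)/\Delta$ for $2\le\kappa<96^{1/6}$. The first phase transition therefore occurs exactly at $\zeta=\Delta/\sqrt d$. The hard instances come from Kerdock and Delsarte–Goethals codes. The matching algorithm adds a second stage of data selection and allows adaptively chosen contexts.

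## 1 Introduction

A linear bandit model is misspecified when it describes the expected rewards only up to a uniform error $\zeta$. Extrapolation can amplify this error to $\zeta\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). If every sub-optimal arm loses at least $\Delta$, the natural measure of difficulty is therefore
$$\kappa=\zeta\sqrt d/\Delta .$$

Write $\Lambda=\log(1/\delta)$. Zhang et al. (2023) showed that their algorithm DS-OFUL, which learns only from uncertain arms, has regret $\tilde O(d^2\Lambda/\Delta)$ over any number of rounds. With unit noise and unit norm bounds, their condition is
$$\kappa\le\big(84\log(126\sqrt d/\Delta)+2\sqrt{8\Lambda}\big)^{-1}.$$
Their lower bound for $N$ arms needs $\kappa$ of order $\sqrt{\log N}$. Neither result applies at a constant value of $\kappa$ as $d$ grows.

In this paper we ask where the rate $d^2\Lambda/\Delta$ stops being achievable, and what replaces it. Table 1 summarizes the answer.

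| Misspecification | Arbitrary contexts | Fixed set of $\mathrm{poly}(d)$ arms |
|---|---|---|
| $0\le\kappa<1$ | $(d^2+d\Lambda)/\Delta$ | $d\Lambda/\Delta$ |
| $1\le\kappa<8^{1/4}\approx1.68$ | $d^2\Lambda/\Delta$ | $d^2\Lambda/\Delta$ |
| $2\le\kappa<96^{1/6}\approx2.14$ | $d^3\Lambda/\Delta$ | $d^3\Lambda/\Delta$ |

*Table 1. Minimax constant regret up to logarithmic factors, for fixed $\kappa$ and large $d=4^m$ (Corollary 6.2).*

Our contributions are as follows.

- We prove regret lower bounds of $d^2\Lambda/(16\Delta)$ at $\zeta=\Delta/\sqrt d$ and $d^3\Lambda/(32\Delta)$ at $\zeta=2\Delta/\sqrt d$.
- We show that both bounds are tight, which is the main technical work. For every integer $p\ge1$, we give an algorithm with regret $\tilde O((d^2+d^p\Lambda)/\Delta)$ whenever
$$\kappa<\kappa_p:=(4^{p-1}p!)^{1/(2p)}.$$
Here $\kappa_1=1$, $\kappa_2=8^{1/4}$ and $\kappa_3=96^{1/6}$. This locates the largest misspecification compatible with the rate of DS-OFUL within a factor of $1.19$.
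- For a fixed set of polynomially many arms, we obtain regret $\tilde O(d\Lambda/\Delta)$ for every $\kappa<1$. The regret in this setting thus jumps by a factor of $\tilde\Theta(d)$ at $\kappa=1$, even for constant $\delta$.

**Notation.** We write $\|x\|_U^2=x^\top Ux$ and $u_+=\max\{u,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $\kappa$ and $p$. With $B$ the norm bound of Section 3, put $\iota=\log(dB\Lambda/\Delta)$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\iota$. None of them hides any dependence on the number of rounds.

## 2 Related Work

**Misspecified Linear Bandits.** The closest work is Zhang et al. (2023), which Zhang et al. (2024) extended to linear MDPs, again with logarithmic factors in the threshold. Foster et al. (2020) and Takemura et al. (2021) give gap-free bounds containing a term of order $\zeta\sqrt dK$ over $K$ rounds. Liu et al. (2024) find a $1/\sqrt d$ threshold, up to logarithms, for errors proportional to each arm's gap.

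For a fixed decision set without noise, Lattimore et al. (2020) find a $2\zeta(1+\sqrt{2d})$-optimal arm with $O(d\log\log d)$ queries; see also Van Roy and Dong (2019). Our misspecified hard instances use their construction, which follows Du et al. (2020), with algebraic codes in place of random vectors. For the well-specified case, a gap-dependent lower bound with exponentially many arms appears in arXiv:2612.09742. We include a short proof of the $d^2/\Delta$ bound for completeness and do not claim it as new.

**Nearly Orthogonal Vectors.** Alon (2009) bounds the rank of perturbed identity matrices using entrywise powers, and arXiv:2612.14876 treats triangular matrices. Barvinok (2014) combines polynomial lifting with Chebyshev polynomials to approximate convex bodies, and our Lemma 4.4 takes this idea from him. We need a sequential version that has leading constant one and tolerates exceptional entries. Its proof uses a discounted covariance matrix, a device familiar from non-stationary bandits (Russac et al., 2019).

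**Confidence Sets from Online Prediction.** Abbasi-Yadkori et al. (2012) build confidence sets from online forecasts. Our forecaster uses defensive forecasting (Vovk et al., 2005). Its experts encode perceptron corrections, an idea going back to Ben-David et al. (2009). They closely follow the "repair sequences" that Jin (2026) uses for well-specified bandits with adaptive contexts.

## 3 Preliminaries of Linear Contextual Bandits

Let $\mathcal X$ be a subset of the unit ball of $\mathbb R^d$. In round $k=1,2,\dots$, the learner receives a finite nonempty set $\mathcal D_k\subset\mathcal X$, which may depend on the past. It selects $x_k\in\mathcal D_k$ and observes $r_k=r(x_k)+\varepsilon_k$. The noise is conditionally $1$-sub-Gaussian given the past, $\mathcal D_k$ and $x_k$. The reward function $r:\mathcal X\to[0,1]$ satisfies
$$r(x)=x^\top\theta^*+\eta(x),\qquad|\eta(x)|\le\zeta,\qquad\|\theta^*\|_2\le B,$$
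where $B\ge1$. Let $\Delta_k(x)=\max_{y\in\mathcal D_k}r(y)-r(x)$. We assume that, for every $x\in\mathcal D_k$, this gap is either zero or at least $\Delta$. The total regret is $\mathrm{Regret}(\infty)=\sum_{k\ge1}\Delta_k(x_k)$. Throughout, $0<\Delta\le1/4$ and $0<\delta\le1/16$.

**Definition 3.1 (Minimax constant regret).** Let $\zeta=\kappa\Delta/\sqrt d$. We denote by $\mathfrak R(\kappa)$ the infimum of all $R$ for which some algorithm, given $(d,B,\Delta,\zeta,\delta)$, satisfies
$$\mathbb P(\mathrm{Regret}(\infty)\le R)\ge1-\delta$$
on every instance. We define $\mathfrak R_A(\kappa)$ in the same way over instances with one fixed decision set of at most $A$ arms. Clearly $\mathfrak R_A(\kappa)\le\mathfrak R(\kappa)$.

## 4 Constant Regret Bound with Arbitrary Contexts

### 4.1 Algorithm

Fix $p\ge1$ and $\kappa<\kappa_p$. By increasing $\zeta$ if necessary, assume $\kappa\ge1/2$. Choose a constant $\gamma\in(0,1/20]$ such that
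$$\left(\frac{(1-2\gamma)\kappa_p}{(1+\gamma)\kappa}\right)^{2p}>1+7\gamma.\tag{1}$$
The parameters are
$$J=\lceil\log_2(\Delta/\zeta)\rceil,\quad\delta'=\frac{\delta}{2J+4},\quad H=\lceil e^{\iota^2}\rceil,\quad\lambda=B^{-2},\quad\Gamma=\frac{\Delta}{\sqrt{d+\Lambda}},$$
$$n_0=16d\Gamma^{-2}\log(3B/\Gamma),\quad\iota_0=\log(1+n_0B^2/d),\quad\beta^2=1+2n_0\zeta^2+2d\iota_0+4\log(1/\delta').$$
For each scale $j=0,\dots,J$, set
$$h_j=2^{-j}\gamma\Delta/3,\qquad M_j=\lfloor\beta^2\Gamma^2/h_j^2\rfloor,\qquad b_j=\frac{8\big(M_j\log(2H+1)+3\log(1/\delta')\big)}{h_j^2}.$$

The algorithm keeps two disjoint sets of rounds, both initially empty. The set $\mathcal C$ is used for ridge regression, as in DS-OFUL:
$$U_k=\lambda I+\sum_{s\in\mathcal C,\,s<k}x_sx_s^\top,\qquad\hat\theta_k=U_k^{-1}\sum_{s\in\mathcal C,\,s<k}r_sx_s.$$
Each round $s$ in the second set $\mathcal L$ carries a forecast $m_s\in[0,1]$. Define the residual $e_s(\theta)=x_s^\top\theta-m_s$. The confidence set $\Theta_k$ consists of all $\theta$ with $\|\theta\|_2\le B$ such that
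$$\|\theta-\hat\theta_s\|_{U_s}\le\beta\quad\text{for all }s\le k,\tag{2}$$
$$\#\{s\in\mathcal L:\ s<k,\ |e_s(\theta)|>\zeta+3h_j\}\le b_j\quad\text{for all }j.\tag{3}$$
These sets are compact and decrease with $k$.

> **Algorithm 1 (Two-stage data selection).** In round $k$:
>
> 1. If $\Theta_k$ is empty, play any arm and end the round.
> 2. Choose $(x_k,\theta_k)$ maximizing $x^\top\theta$ over $\mathcal D_k\times\Theta_k$, and play $x_k$.
> 3. If $\|x_k\|_{U_k^{-1}}\ge\Gamma$, add $k$ to $\mathcal C$.
> 4. Otherwise, if $\max_{\theta,\theta'\in\Theta_k}x_k^\top(\theta-\theta')\ge\Delta/2$ and $|\mathcal L|<H$, add $k$ to $\mathcal L$ and call the forecaster.
> 5. In the remaining case, discard the observation.

**The forecaster.** An expert is a pair $(j,\sigma)$ with $\sigma\in\mathbb Z^H$ and $\|\sigma\|_1\le M_j$. Scale $j$ has at most $(2H+1)^{M_j}$ experts. Their weights $\omega_{j,\sigma}$ are initially equal and sum to $1/(J+1)$.

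Let $k_1<\dots<k_i=k$ be the current elements of $\mathcal L$. Expert $(j,\sigma)$ predicts
$$f_{j,\sigma}=\operatorname{clip}_{[-\zeta,1+\zeta]}\Big(x_k^\top\hat\theta_k+\frac{h_j}{\Gamma^2}\,x_k^\top U_k^{-1}\sum_{l\le i}\sigma_lx_{k_l}\Big).$$
Put $\psi_j(u)=\operatorname{sign}(u)(|u|-\zeta-h_j)_+$. The forecast $m_k$ is the smallest $m\in[0,1]$ satisfying
$$\sum_{j,\sigma}\omega_{j,\sigma}\,\psi_j(f_{j,\sigma}-m)=0.\tag{4}$$
A solution exists because the left side is continuous, nonnegative at $0$ and nonpositive at $1$. It does not depend on $r_k$. With $g_{j,\sigma}=\psi_j(f_{j,\sigma}-m_k)\in[-1,1]$, the weights are then updated by
$$\omega_{j,\sigma}\leftarrow\omega_{j,\sigma}\exp\Big(\tfrac14g_{j,\sigma}(r_k-m_k)-\tfrac3{32}g_{j,\sigma}^2\Big).\tag{5}$$

### 4.2 Regret Bound

**Theorem 4.1 (Upper Bound).** Let $p\ge1$ be an integer and $\kappa<\kappa_p$. There are constants $C$ and $d_0$, depending only on $\kappa$ and $p$, such that for $d\ge d_0$, with probability at least $1-\delta$, Algorithm 1 satisfies
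$$\mathrm{Regret}(\infty)\le C\,\iota^{p+6}\,\frac{d^2+d^p\Lambda}{\Delta}.$$

**Remark 4.2.** The admissible range of $\kappa$ does not depend on $B$, $\Delta$ or $\delta$. Like DS-OFUL, Algorithm 1 needs to know $\Delta$. Unlike DS-OFUL, it is not computationally efficient. Its purpose is to show that the lower bounds of Section 6 are tight.

### 4.3 Key Proof Techniques

The detailed proof is in Appendix A. It rests on the following two lemmas.

**Large residuals have dimension-free budgets.** A union bound over all parameters would allow about $d/\Delta^2$ residuals of size $\Delta$, which would lose a factor of $d$ in the regret. Outside $\mathcal C$, however, ridge regression is already accurate to within $\beta\Gamma=\tilde O(\Delta)$. Reaching accuracy $h$ then takes only $\tilde O(\Delta^2/h^2)$ perceptron corrections. This is what makes the small budgets in (3) valid.

**Lemma 4.3.** With probability at least $1-\delta$, we have $\theta^*\in\Theta_k$ for all $k$.

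**Few rounds can have a large residual.** When the algorithm incurs regret and its forecast is accurate, $\theta_k$ has residual at least about $\Delta$ on the current arm. By (3), its residual is at most about $\zeta$ on most earlier arms. The next lemma bounds the length of such a sequence. Let $T_q$ be the Chebyshev polynomial of degree $q$.

**Lemma 4.4.** Let $q\ge1$, $\gamma\in(0,1/20]$, $G,\rho\ge1$, $E\ge0$ and $D=\binom{d+1+q}{q}$. Suppose that $z_t,w_t\in\mathbb R^{d+1}$, for $t=1,\dots,n$, satisfy $\|z_t\|_\infty\le1$, $\|w_t\|_1\le\rho$ and
$$|w_t^\top z_t|\ge G,\qquad\sum_{s<t}|w_t^\top z_s|^{2q}\,\mathbf 1\{|w_t^\top z_s|>1\}\le E.$$
If $T_q(G)^2\ge(1+7\gamma)D$, then
$$n\le\frac{W}{2\gamma}\log\big(1+W(3\rho)^{2q}\big),\qquad\text{where }W=\frac{1+4^qE+D}{\gamma}.$$

We apply the lemma with $G\approx\sqrt d/\kappa$. Since $T_q(G)\sim2^{q-1}G^q$ and $D\sim d^q/q!$, its condition becomes $\kappa<\kappa_q$.

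## 5 Constant Regret Bound with a Fixed Decision Set

### 5.1 Algorithm

Let $\kappa<1$ and let the decision set have at most $A$ arms. Put
$$\xi=\frac{(1-\kappa)\Delta}{9},\qquad l_0=\lceil\log_2(1/\xi)\rceil,\qquad\delta''=\frac{\delta}{l_0+2+\Delta^2/(4\xi^2)}.$$

By Kiefer and Wolfowitz (1960), every finite set $S\subset\mathbb R^d$ carries a distribution $\pi$ whose second moment matrix $\Sigma$ satisfies $\|x\|_{\Sigma^{-1}}^2\le d$ for all $x\in S$. Inverses are taken on the span of $S$.

The routine $\mathrm{Estimate}(S,a)$ is a median-of-means version of the estimator of Camilleri et al. (2021). It plays $2\lceil4\log(A/\delta'')\rceil+1$ batches of $\lceil8d/a^2\rceil$ arms $x'\sim\pi$, observing rewards $r'$. For each $x\in S$, it returns the median $f(x)$ of the batch averages of $x^\top\Sigma^{-1}x'r'$.

> **Algorithm 2 (Elimination followed by bias correction).** Start with $S$ equal to the decision set.
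>
> 1. For $l=l_0,\dots,1$, compute $f=\mathrm{Estimate}(S,2^l\xi)$ and delete all arms with $f(x)<\max_Sf-2(2^l\xi+\Delta)$.
> 2. Compute $f=\mathrm{Estimate}(S,\xi)$. Using its design, set $\tilde x=\Sigma^{-1/2}x/\sqrt d$ for $x\in S$. Set $v=0$.
> 3. Choose $x\in S$ maximizing $F(x)=f(x)+v^\top\tilde x$. Play it $\lceil2\xi^{-2}\log(2/\delta'')\rceil$ times, and let $\hat r$ be the average reward.
> 4. If $\hat r\ge F(x)-5\xi$, play $x$ forever. Otherwise set $v\leftarrow v-2\xi\tilde x$ and return to step 3.

### 5.2 Regret Bound

**Theorem 5.1 (Upper Bound).** If $\kappa<1$ and $d\ge81/(1-\kappa)^2$, then with probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Regret}(\infty)\lesssim d(\log A+\Lambda+\iota)/\Delta.$$

**Remark 5.2.** The bias can lower the estimate of the best arm by $\kappa\Delta$ and raise that of another arm by the same amount. The usual analysis of a greedy choice therefore needs $\kappa<1/2$. Steps 3 and 4 remove the bias on the chosen arm and recover the factor of two. The proof is in Appendix C.

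## 6 Lower Bound

**Theorem 6.1 (Lower Bound).** The following hold for every $B\ge1$, already with standard Gaussian noise.

1. Let $d=4^m$ with $m\ge2$, and let $A\ge d^3$. Then
$$\mathfrak R_A(\kappa)\ge\frac{d\Lambda}{8\Delta}\ \ (\kappa\ge0),\qquad\mathfrak R_A(\kappa)\ge\frac{d^2\Lambda}{16\Delta}\ \ (\kappa\ge1),\qquad\mathfrak R_A(\kappa)\ge\frac{d^3\Lambda}{32\Delta}\ \ (\kappa\ge2).$$
2. There is an absolute constant $c>0$ such that $\mathfrak R(0)\ge cd^2/\Delta$ for all sufficiently large $d$.

The proof is in Appendix D. Combining it with Theorem 4.1 for $p=1,2,3$ and with Theorem 5.1 gives our main result.

**Corollary 6.2.** Fix $\kappa$, let $d$ be a sufficiently large power of four, and let $d^3\le A\le d^{O(1)}$. Then:

- For $0\le\kappa<1$, $\ \mathfrak R(\kappa)=\tilde\Theta((d^2+d\Lambda)/\Delta)$ and $\mathfrak R_A(\kappa)=\tilde\Theta(d\Lambda/\Delta)$.
- For $1\le\kappa<8^{1/4}$, both quantities are $\tilde\Theta(d^2\Lambda/\Delta)$.
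- For $2\le\kappa<96^{1/6}$, both quantities are $\tilde\Theta(d^3\Lambda/\Delta)$.

**Remark 6.3.** The rate $d^2\Lambda/\Delta$ of Zhang et al. (2023) is optimal on $[1,8^{1/4})$, an interval outside the range of their theorems. Below this interval its dependence on $\delta$ can be improved. From $\kappa=2$ on, it is unattainable even for constant $\delta$.

**Remark 6.4.** The location of the first transition is not special to powers of four. For every $\kappa>1$, all sufficiently large $d$ and $A\ge d^2$, we have $\mathfrak R_A(\kappa)\gtrsim d^{3/2}\Lambda/\Delta$. This is also proved in Appendix D.

## 7 Conclusion and Future Work

The minimax constant regret has at least three plateaus as a function of $\zeta\sqrt d/\Delta$, and the first jump occurs exactly at $1$. We have not determined the whole function. For $8^{1/4}\le\kappa<2$, our bounds only place the exponent of $d$ between $2$ and $3$. They also fail to match for $\kappa\ge96^{1/6}$. It remains open whether the rates of Theorem 4.1 can be attained in polynomial time, or without knowing $\Delta$.

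## Appendix A. Detailed Proof of Theorem 4.1

We take $d$ large enough that $3\zeta\le\gamma\Delta$. The first lemma collects known deterministic facts about the selection rule for $\mathcal C$.

**Lemma A.1** (Zhang et al., 2023, Lemma 4.5; Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). Suppose that $\|x_k\|_2\le1$, $\lambda=B^{-2}$, $\Gamma\le1$, and every $k\in\mathcal C$ has $\|x_k\|_{U_k^{-1}}\ge\Gamma$. Then
$$|\mathcal C|\le n_0,\qquad\log\frac{\det U_k}{\lambda^d}\le d\iota_0\ \text{ for all }k,\qquad\sum_{k\in\mathcal C}\min\{1,\|x_k\|_{U_k^{-1}}^2\}\le2d\iota_0.$$

The definitions give $J,\iota_0\lesssim\iota$ and $n_0\zeta^2\lesssim(d+\Lambda)\iota$. Consequently,
$$\beta^2\lesssim(d+\Lambda)\iota,\qquad\beta\Gamma\lesssim\Delta\sqrt\iota,\qquad b_j\lesssim\frac{\iota^3\Delta^2}{h_j^4}+\frac{\Lambda}{h_j^2},\qquad\frac{\gamma\zeta}{6}<h_J\le\frac{\gamma\zeta}{3}.\tag{6}$$

For the rest of this appendix, assume the event of Lemma 4.3. Call a round $s\in\mathcal L$ *clean* if $|e_s(\theta^*)|\le\zeta+\gamma\Delta$. By (3) with $j=0$, at most $b_0\lesssim(\iota^3+\Lambda)/\Delta^2$ rounds of $\mathcal L$ are not clean.

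**Lemma A.2.** Let the integer $q\ge1$ and the number $\alpha\in(0,1]$ depend only on $\kappa$ and $p$, and suppose that
$$\left(\frac{\alpha\kappa_q}{(1+\gamma)\kappa}\right)^{2q}>1+7\gamma.$$
Let $n$ be the number of clean rounds $k$ in which some $\theta\in\Theta_k$ has $|e_k(\theta)|\ge\alpha\Delta$. For sufficiently large $d$,
$$n\lesssim\iota^{q+5}(d^2+d^q\Lambda)/\Delta^2.$$

*Proof.* Put $\tau=(1+\gamma)\zeta$, so that $\tau\ge\zeta+3h_J$. Fix $\theta\in\Theta_k$ and a clean round $s<k$ with $|e_s(\theta)|>\tau$. Let $j$ be the smallest index with $|e_s(\theta)|>\zeta+3h_j$.

- If $j\ge1$, then $|e_s(\theta)|\le\zeta+6h_j\le7h_j/\gamma$, by (6).
- If $j=0$, we use that $\theta$ and $\theta^*$ both satisfy (2) at time $s$, and that $\|x_s\|_{U_s^{-1}}<\Gamma$. This gives $|e_s(\theta)|\le2\beta\Gamma+\zeta+\gamma\Delta\lesssim h_0\sqrt\iota$.

By (3), at most $b_j$ rounds are assigned the index $j$. Hence
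$$\sum_{\text{clean }s<k}\Big|\frac{e_s(\theta)}{\tau}\Big|^{2q}\mathbf 1\{|e_s(\theta)|>\tau\}\ \lesssim\ \frac{\iota^q}{\tau^{2q}}\sum_{j=0}^Jb_jh_j^{2q}\ \lesssim\ \frac{\iota^qd^q}{\Delta^{2q}}\sum_{j=0}^J\big(\iota^3\Delta^2h_j^{2q-4}+\Lambda h_j^{2q-2}\big).$$
For $q=1$, the last sum is $\lesssim\iota^3d+\iota\Lambda$, because $\Delta^2/h_J^2\lesssim d$. For $q\ge2$, it is $\lesssim\Delta^{2q-2}(\iota^4+\Lambda)$. In both cases the left side is at most a number
$$E\lesssim\iota^{q+4}(d^2+d^q\Lambda)/\Delta^2$$
that does not depend on $k$ or $\theta$.

Now list the $n$ rounds in increasing order. For the $t$-th such round $k$, with witness $\theta$, put $z_t=(x_k,m_k)$ and $w_t=(\theta,-1)/\tau$. These vectors satisfy the inequalities of Lemma 4.4 with the above $E$ and with
$$\rho=\frac{\sqrt dB+1}{\tau},\qquad G=\frac{\alpha\sqrt d}{(1+\gamma)\kappa}.$$
As $d\to\infty$,
$$\frac{T_q(G)^2}{D}\to\left(\frac{\alpha\kappa_q}{(1+\gamma)\kappa}\right)^{2q}>1+7\gamma.$$
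The lemma therefore applies for large $d$. It has $W\lesssim\iota^{q+4}(d^2+d^q\Lambda)/\Delta^2$, and its logarithmic factor is $\lesssim\iota$. ∎

*Proof of Theorem 4.1.* Since $\theta^*\in\Theta_k$, optimism gives
$$\Delta_k(x_k)\le2\zeta+x_k^\top(\theta_k-\theta^*)\le2\zeta+2\beta\|x_k\|_{U_k^{-1}}.\tag{7}$$

*The set $\mathcal L$ never fills.* In each round $k\in\mathcal L$, two members of $\Theta_k$ differ by at least $\Delta/2$ on $x_k$. One of them has $|e_k(\theta)|\ge\Delta/4$. Since $\kappa_q\to\infty$, we can apply Lemma A.2 with $\alpha=1/4$ and the least $q$ for which $\kappa_q\ge8\kappa$. After adding the rounds that are not clean, we obtain $|\mathcal L|\le e^{C'\iota}$ for a constant $C'=C'(\kappa,p)$. Because $\iota\ge\log d$, this is less than $H$ for large $d$.

*Discarded rounds.* As $\mathcal L$ never fills, a discarded round has $x_k^\top(\theta_k-\theta^*)<\Delta/2$. Then (7) gives $\Delta_k(x_k)<\Delta$, so the round has no regret.

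*Rounds in $\mathcal C$.* If $\Delta_k(x_k)>0$, then $2\zeta\le\Delta_k(x_k)/2$. Since gaps are at most $1\le\beta$, inequality (7) gives $\Delta_k(x_k)\le4\beta\min\{1,\|x_k\|_{U_k^{-1}}\}$. By Lemma A.1,
$$\sum_{k\in\mathcal C}\Delta_k(x_k)\le\sum_{k\in\mathcal C}\frac{\Delta_k(x_k)^2}{\Delta}\le\frac{32\beta^2d\iota_0}{\Delta}\lesssim\frac{\iota^2d(d+\Lambda)}{\Delta}.$$

*Rounds in $\mathcal L$.* By (6) and (7), each has regret $\lesssim\Delta\sqrt\iota$. A clean round with positive regret satisfies
$$e_k(\theta_k)=x_k^\top(\theta_k-\theta^*)+e_k(\theta^*)\ge(\Delta-2\zeta)-(\zeta+\gamma\Delta)\ge(1-2\gamma)\Delta.$$
By (1), Lemma A.2 applies with $q=p$ and $\alpha=1-2\gamma$. Including the rounds that are not clean, $\lesssim\iota^{p+5}(d^2+d^p\Lambda)/\Delta^2$ rounds of $\mathcal L$ have positive regret. Summing the contributions proves the theorem. ∎

## Appendix B. Proof of Technical Lemmas

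### B.1 Proof of Lemma 4.3

We use Ville's inequality: with probability at least $1-\delta'$, a nonnegative supermartingale never exceeds $1/\delta'$ times its initial value.

**Step 1: each scale has an accurate expert.** Fix $j$ and write $h=h_j$. We construct a sequence $\sigma^*\in\mathbb Z^H$ along the run, starting from zero. For the current values of $U$, $\hat\theta$, $\mathcal C$ and $\sigma^*$, put
$$o=\frac{h}{\Gamma^2}\sum_l\sigma_l^*x_{k_l},\qquad y=U(\theta^*-\hat\theta)-o=\lambda\theta^*-\sum_{s\in\mathcal C}x_s\big(\eta(x_s)+\varepsilon_s\big)-o,$$
and let $Q=\|y\|_{U^{-1}}^2$.

At the $i$-th round $k$ of $\mathcal L$, before $r_k$ is drawn, repeat the following correction while $|x_k^\top U^{-1}y|>h$: add the sign of $x_k^\top U^{-1}y$ to $\sigma_i^*$. Since $\|x_k\|_{U^{-1}}<\Gamma$, each correction decreases $Q$ by at least
$$2\frac{h}{\Gamma^2}h-\frac{h^2}{\Gamma^4}\Gamma^2=\frac{h^2}{\Gamma^2}.$$
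The loop therefore ends. The quantity $x_k^\top U^{-1}y$ equals $x_k^\top\theta^*$ minus the unclipped prediction of $\sigma^*$. As $x_k^\top\theta^*\in[-\zeta,1+\zeta]$, the clipped prediction $f_k^*$ satisfies
$$|f_k^*-x_k^\top\theta^*|\le h.\tag{8}$$

Let $\nu$ count all corrections made so far. We claim that
$$Z=\Big(\frac{\lambda^d}{\det U}\Big)^{1/2}\exp\Big(\frac Q4+\frac{\nu h^2}{4\Gamma^2}-\frac{|\mathcal C|\zeta^2}{2}\Big)$$
is a supermartingale. Corrections do not increase $Z$. For a round $k$ added to $\mathcal C$, use the identity
$$\frac{e^{Q/4}}{\sqrt{\det U}}=(4\pi)^{-d/2}\int_{\mathbb R^d}\exp\Big(\frac{u^\top y}{2}-\frac{u^\top Uu}{4}\Big)\,du.$$
With $a=u^\top x_k$, this round multiplies the integrand by $\exp(-a(\eta(x_k)+\varepsilon_k)/2-a^2/4)$. The conditional expectation of this factor is at most
$$\exp(-a\eta(x_k)/2-a^2/8)\le e^{\zeta^2/2}.$$
Membership in $\mathcal C$ is determined before $\varepsilon_k$ is drawn, so the claim follows.

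Initially $Z\le e^{1/4}$. By Ville's inequality and Lemma A.1, with probability at least $1-\delta'$,
$$Q+\nu h^2/\Gamma^2\le1+2n_0\zeta^2+2d\iota_0+4\log(1/\delta')=\beta^2$$
at all times. On this event $\|\sigma^*\|_1\le\nu\le M_j$, so the final pair $(j,\sigma^*)$ is one of the experts.

The same argument with no corrections shows that $\theta^*$ satisfies (2) at all times, with probability at least $1-\delta'$.

**Step 2: the total weight stays bounded.** In a round $k\in\mathcal L$, fix an expert, write $g=g_{j,\sigma}$, and put $u=g(r(x_k)-m_k)/4$. Then $|u|\le|g|/4\le1/4$. The conditional expectation of the factor in (5) is at most
$$e^{u-g^2/16}\le e^{u-u^2}\le1+u.$$
By (4), the total weight is a supermartingale. It starts at $1$, so with probability at least $1-\delta'$ it never exceeds $1/\delta'$.

**Step 3: the forecasts are close to $\theta^*$.** Fix $j$ again, and put $g_k=\psi_j(f_k^*-m_k)$ for $k\in\mathcal L$. This number is determined before $\varepsilon_k$ is drawn, whether or not $\sigma^*$ ends up in the expert class. By (8), $|f_k^*-r(x_k)|\le\zeta+h$, and so
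$$g_k(r(x_k)-m_k)\ge|g_k|\big(|f_k^*-m_k|-\zeta-h\big)=g_k^2.$$
By Ville's inequality, with probability at least $1-\delta'$, all partial sums over $\mathcal L$ satisfy
$$\tfrac14\sum g_k\varepsilon_k\ge-\tfrac1{32}\sum g_k^2-\log(1/\delta').$$
On this event and that of Step 1, the logarithm of the weight of $(j,\sigma^*)$ has increased by at least $\frac18\sum g_k^2-\log(1/\delta')$. Its initial weight is at least $(2H+1)^{-M_j}/(J+1)$. Step 2 now gives
$$\tfrac18\sum g_k^2\le M_j\log(2H+1)+\log(J+1)+2\log(1/\delta')\le b_jh^2/8.$$
If $|e_k(\theta^*)|>\zeta+3h$, then (8) implies $|g_k|>h$. Hence at most $b_j$ rounds have this property, which is (3).

We used $2(J+1)+2$ events, each failing with probability at most $\delta'$. Their total failure probability is at most $\delta$. ∎

### B.2 Proof of Lemma 4.4

We use the following standard properties of $T_q$. We have $|T_q(u)|\le1$ for $|u|\le1$. For $|u|\ge1$, the value $|T_q(u)|$ increases with $|u|$ and is at most $(2|u|)^q$. The absolute values of the coefficients of $T_q$ sum to at most $3^q$.

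Let $\phi(z)\in\mathbb R^D$ list the monomials in $z$ of degree at most $q$, and put $\phi_t=\phi(z_t)$. Then $\|\phi_t\|_2^2\le D$. Expanding the polynomial gives $T_q(w_t^\top z)=c_t^\top\phi(z)$ with $\|c_t\|_2\le\|c_t\|_1\le(3\rho)^q$. Set $\mu=(3\rho)^{-2q}$ and
$$V_t=\mu I+\sum_{s<t}(1-1/W)^{t-1-s}\phi_s\phi_s^\top.$$

The discount factors are at most $1$ and sum to at most $W$. Separating the terms with $|w_t^\top z_s|\le1$ from the others gives
$$\|c_t\|_{V_t}^2\le1+W+4^qE\le(1+\gamma)W.$$
Put $a=D/W$, so that $a\le\gamma$. By the Cauchy–Schwarz inequality,
$$\|\phi_t\|_{V_t^{-1}}^2\ge\frac{(c_t^\top\phi_t)^2}{\|c_t\|_{V_t}^2}\ge\frac{(1+7\gamma)D}{(1+\gamma)W}\ge(1+5\gamma)a.$$

Since $V_{t+1}\succeq(1-1/W)(V_t+\phi_t\phi_t^\top)$,
$$\log\frac{\det V_{t+1}}{\det V_t}\ge D\log(1-1/W)+\log\big(1+(1+5\gamma)a\big).$$
The first term is at least $-a/(1-\gamma)\ge-(1+2\gamma)a$, because $1/W\le\gamma$. The second is at least $(1+4\gamma)a$, by $\log(1+u)\ge u-u^2/2$ and $\gamma\le1/20$. Each step therefore increases $\log\det V_t$ by at least $2\gamma D/W$.

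On the other hand, $\det V_1=\mu^D$, while $\operatorname{tr}V_{n+1}\le D(\mu+W)$ gives $\det V_{n+1}\le(\mu+W)^D$. Thus $2\gamma nD/W\le D\log(1+W/\mu)$, which is the claim. ∎

## Appendix C. Detailed Proof of Theorem 5.1

The assumption on $d$ gives $\zeta\le\xi$.

**Estimation.** Consider a call to $\mathrm{Estimate}(S,a)$. With its design, put
$$\tilde x=\Sigma^{-1/2}x/\sqrt d,\qquad v^*=-\sqrt d\,\Sigma^{-1/2}\,\mathbb E_{x'\sim\pi}[x'\eta(x')].$$
Then $\|\tilde x\|_2\le1$ on $S$. For a unit vector $u$ in the span of $S$, Cauchy–Schwarz gives $|\mathbb E[u^\top\Sigma^{-1/2}x'\eta(x')]|\le\zeta$. Hence $\|v^*\|_2\le\kappa\Delta$.

Given the past, each sample $x^\top\Sigma^{-1}x'r'$ has mean $x^\top\theta^*-\tilde x^\top v^*$ and second moment at most $2d$. By Chebyshev's inequality, a batch average misses this mean by more than $a$ with conditional probability at most $1/4$. The Azuma–Hoeffding inequality over batches and a union bound over $S$ show that, with probability at least $1-\delta''$,
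$$|r(x)-f(x)-\tilde x^\top v^*|\le a+\zeta\quad\text{for all }x\in S.\tag{9}$$
Each average in step 3 is within $\xi$ of its mean with probability at least $1-\delta''$. With probability at least $1-\delta$, these statements hold for all $l_0+1$ calls and for the first $1+\lfloor\Delta^2/(4\xi^2)\rfloor$ executions of step 3. Assume this event.

**Steps 1 and 2.** By (9), $|r-f|\le a+\zeta+\kappa\Delta\le a+\Delta$ on $S$. Optimal arms are therefore never deleted, and arms that survive a call with accuracy $a$ have gap at most $4(a+\Delta)$. The first call has $a\ge1$. Thus every arm played in a call with accuracy $a$ has gap at most $8a+4\Delta\lesssim a$. That call costs $\lesssim d\log(A/\delta'')/a$. Summing over $a=2^l\xi$ gives $\lesssim d\log(A/\delta'')/\Delta$.

**Steps 3 and 4.** Let $v^*$ belong to the last call, so that the right side of (9) is at most $2\xi$. If the test in step 4 fails, then $F(x)-r(x)>4\xi$, and so $\tilde x^\top(v-v^*)>2\xi$. The update then decreases $\|v-v^*\|_2^2$ by more than $4\xi^2$. Hence $\|v-v^*\|_2\le\kappa\Delta$ throughout, and there are at most $\Delta^2/(4\xi^2)\lesssim1$ updates. Each execution of step 3 costs $\lesssim\log(2/\delta'')/\Delta$.

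When the test succeeds, an optimal arm $x^*$ satisfies
$$r(x^*)\le F(x^*)+\kappa\Delta+2\xi\le F(x)+\kappa\Delta+2\xi\le r(x)+\kappa\Delta+8\xi<r(x)+\Delta.$$
So $x$ is optimal and no further regret occurs. Finally, $\log(A/\delta'')\lesssim\log A+\Lambda+\iota$. ∎

## Appendix D. Proof of Theorem 6.1

**Lemma D.1.** Suppose that $u_1,\dots,u_N\in\mathbb R^d$ are distinct unit vectors, $N\ge4$, and $|u_i^\top u_l|\le\kappa/\sqrt d$ for $i\ne l$. Then $\mathfrak R_N(\kappa)\ge N\Lambda/(8\Delta)$.

*Proof.* Take these vectors as the decision set. In instance $i$, arm $u_i$ has mean $\Delta$ and all other arms have mean $0$. The parameter $\theta^*=\Delta u_i$ has misspecification at most $\kappa\Delta/\sqrt d$, so this instance is admissible.

Suppose an algorithm has regret at most $R$ with probability at least $1-\delta$ on each instance. Put $n=\lfloor2R/\Delta\rfloor+1$. Let $P_i$ be the law of the first $n$ rounds in instance $i$, and let $P_0$ be the law when all means are zero. Write $n_i$ for the number of plays of $u_i$ in these rounds.

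Choose $i$ with $\mathbb E_0n_i\le n/N$, and let $\mathcal E=\{n_i\le n/2\}$. Markov's inequality gives $P_0(\mathcal E)\ge1/2$. On $\mathcal E$, the regret in instance $i$ is at least $n\Delta/2>R$, so $P_i(\mathcal E)\le\delta$. The chain rule and the data processing inequality give
$$\frac{n\Delta^2}{2N}\ge\mathrm{KL}(P_0\|P_i)\ge P_0(\mathcal E)\log\frac1{P_i(\mathcal E)}-\log2\ge\frac\Lambda2-\log2\ge\frac\Lambda4.$$
Thus $n\ge N\Lambda/(2\Delta^2)\ge2$, and $R\ge(n-1)\Delta/2\ge n\Delta/4\ge N\Lambda/(8\Delta)$. ∎

**Lemma D.2** (Kerdock, 1972; Delsarte and Goethals, 1975; see MacWilliams and Sloane, 1977, Chapter 15, §5). Let $d=4^m$ with $m\ge2$, and let $j\in\{0,1\}$. There is a binary code of length $d$, closed under complementation, with $d^{j+2}/2^j$ words and minimum distance $(d-2^j\sqrt d)/2$.

*Proof of Theorem 6.1(1).* The first bound is Lemma D.1 applied to an orthonormal basis.

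For the other two, keep one word from each complementary pair in Lemma D.2, and write it as a vector in $\{\pm1/\sqrt d\}^d$. Each retained word is at distance at least $(d-2^j\sqrt d)/2$ from every other retained word and from its complement. We obtain $d^{j+2}/2^{j+1}$ unit vectors whose inner products are at most $2^j/\sqrt d$ in absolute value. Lemma D.1 with $j=0$ and $j=1$ gives the stated bounds. ∎

*Proof of Theorem 6.1(2).* By Hoeffding's inequality and a union bound, there are $N=\lfloor e^{(d-1)/32}\rfloor$ normalized sign vectors $u_i\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Take the arms $(1,u_l)/\sqrt2$. In instance $i$, let $\theta^*=\sqrt2\,(1/2,v_i)$ with $v_i=2\Delta u_i$, and let $\eta=0$. Then $\|\theta^*\|_2\le1$, the means $1/2+v_i^\top u_l$ lie in $[0,1]$, and every arm other than $i$ has gap at least $\Delta$.

Suppose an algorithm guarantees regret at most $R$, and put $n=\lfloor2R/\Delta\rfloor+1$. With probability at least $1-\delta$, its most played arm in the first $n$ rounds identifies $i$.

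For $v\in\mathbb R^{d-1}$, let $P_v$ be the law of these rounds under the means $1/2+v^\top u_l$. Let $\bar P$ be the mixture of $P_v$ over $v\sim N(0,s^2I)$, where $s^2=2\Delta/\sqrt n$. Changing the mixing measure to $N(v_i,s^2I)$ and applying Jensen's inequality gives
$$\mathrm{KL}(P_{v_i}\|\bar P)\le\frac{\|v_i\|_2^2}{2s^2}+\mathbb E_{v\sim N(v_i,s^2I)}\mathrm{KL}(P_{v_i}\|P_v)=\frac{2\Delta^2}{s^2}+\frac{ns^2}{2}=2\Delta\sqrt n.$$
This bounds the mutual information between a uniformly random $i$ and the history. Fano's inequality yields $2\Delta\sqrt n\ge(1-\delta)\log N-\log2$. For large $d$, it follows that $n\gtrsim d^2/\Delta^2$, and so $R\gtrsim d^2/\Delta$. ∎

*Proof of Remark 6.4.* We use a variant of the construction of Wocjan and Beth (2005). Let $q$ be the largest prime congruent to $3$ modulo $4$ with $q^2+q+1\le d$. The prime number theorem for arithmetic progressions gives $q/\sqrt d\to1$, and Paley's construction gives a Hadamard matrix of order $q+1$.

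Identify $q^2+q+1$ coordinates with the points of the projective plane over $\mathbb F_q$. On each line, place the $q+1$ normalized rows of the Hadamard matrix, extended by zero. Vectors on the same line are orthogonal. Vectors on different lines share exactly one coordinate, so their inner product has absolute value $1/(q+1)$. This is at most $\kappa/\sqrt d$ for large $d$. Lemma D.1 applies to these $(q+1)(q^2+q+1)\gtrsim d^{3/2}$ vectors. ∎

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
- Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18.
- Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*.
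- Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
- Camilleri, R., Jamieson, K. and Katz-Samuels, J. (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- Delsarte, P. and Goethals, J.-M. (1975). Alternating bilinear forms over GF(q). *Journal of Combinatorial Theory, Series A* 19.
- Du, S., Kakade, S., Wang, R. and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Foster, D., Gentile, C., Mohri, M. and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kerdock, A. (1972). A class of low-rate nonlinear binary codes. *Information and Control* 20.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.
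- Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Liu, H., Tajdini, A., Wagenmaker, A. and Wei, C.-Y. (2024). Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*.
- MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.
- Russac, Y., Vernade, C. and Cappé, O. (2019). Weighted linear bandits for non-stationary environments. *NeurIPS*.
- Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N. and Kawarabayashi, K. (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.
- Van Roy, B. and Dong, S. (2019). Comments on the Du-Kakade-Wang-Yang lower bounds. arXiv:1911.07910.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
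- Wocjan, P. and Beth, T. (2005). New construction of mutually unbiased bases in square dimensions. *Quantum Information and Computation* 5.
- Zhang, W., He, J., Fan, Z. and Gu, Q. (2023). On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390.
- Zhang, W., Fan, Z., He, J. and Gu, Q. (2024). Achieving constant regret in linear Markov decision processes. *NeurIPS*.
- *Linear contextual bandits with quasi-optimism* (2026). arXiv:2612.09742.
- *Perturbed triangular matrices have high rank: proof and applications* (2026). arXiv:2612.14876.
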